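# Multi-Stage Selection with Flexible Cardinalities: A Dichotomy and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchheim and Hügging showed that multi-stage selection with a bounded number of changes per stage is tractable when the number of selected items is prescribed exactly. They asked what happens when this number is only bounded from above. We allow arbitrary lower and upper bounds. For every feasible instance, we efficiently find a solution of at most optimal cost that respects these bounds and exceeds each variation bound by at most one. The algorithm is exact under a parity condition that includes the known case. For stage-independent bounds, this condition is sharp. Suppose that between $K-w$ and $K$ items are selected and $S\ge1$ changes per stage are allowed. Then the problem is polynomial if $w=0$, or if $w=1$ and $S$ is even, and it is strongly NP-hard for all other fixed $w$ and $S$. The version with upper bounds only is strongly NP-hard as well. For this version, stated as the maximization of profits of arbitrary sign, we give a deterministic polynomial-time approximation scheme.

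## 1 Introduction

Suppose that a set of units is operated over several periods, that their costs vary over time, and that only a few units can be started or stopped between two periods. The number of active units may be prescribed, but often it merely has to stay within a range or below a capacity. In this paper, we determine how such freedom affects the complexity of finding a cheapest schedule.

### 1.1 Related literature

The closest work is that of Buchheim and Hügging [4], who study Multi-Stage Selection with exactly $K^{(t)}$ items at stage $t$. They prove strong NP-hardness when the changes of each item are bounded. For *time-wise variation*, where the changes between consecutive stages are bounded, they obtain a polynomial algorithm from minimum-cost flows [4, Theorem 3.14]. They note that this is their only result that does not carry over to selecting at most $K^{(t)}$ items, and they leave that case open [4, Section 4]. We are not aware of a later answer.

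Among other multi-stage results, Gupta et al. [9] use flows for a fixed partition matroid with transition costs, and Bampis et al. [2] give a polynomial-time approximation scheme (PTAS) for Multi-Stage Knapsack. In both papers, changes affect only the objective. Lendl et al. [11] handle hard bounds for matroid bases in two stages. The committee problem of Bredereck et al. [3] has upper bounds on both cardinality and variation, but it demands a minimum score at every single stage. It is hard even when no changes are allowed, a case that is trivial for our objective.

Our proofs use several known ideas. The network in Lemma 2.1 adapts the one in [4], and alternating dummy items that consume variation appear in [3]. Rounding by repeatedly merging two matchings along short pieces of alternating paths is due to Arora et al. [1]. Chekuri et al. [6] developed such rounding into an approximation scheme for matchings with a constant number of budgets. In our problem, every stage contributes a budget. We restore these budgets by discarding intervals according to their starting points, in the spirit of Calinescu et al. [5].

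### 1.2 Problem formulation and contribution

Write $[k]:=\{1,\dots,k\}$. As in [4], the $n$ items are called *switches*, and $x_i^{(t)}=1$ means that switch $i$ is on at stage $t\in[T]$. *Transition* $t\in[T-1]$ leads from stage $t$ to stage $t+1$. For nonnegative $x\in\mathbb R^{n\times T}$, define

$$|x^{(t)}|:=\sum_{i}x_i^{(t)},\qquad U_t(x):=\sum_i\big(x_i^{(t+1)}-x_i^{(t)}\big)^+,\qquad D_t(x):=\sum_i\big(x_i^{(t)}-x_i^{(t+1)}\big)^+,$$

and $\mathrm{Var}_t(x):=U_t(x)+D_t(x)$. Given rational costs $c$ and integers $0\le L^{(t)}\le K^{(t)}\le n$ and $S_t\ge0$, we consider

$$\begin{aligned}\min\quad&c^\top x\\ \text{s.t.}\quad&L^{(t)}\le|x^{(t)}|\le K^{(t)}&&\forall t\in[T]\\&\mathrm{Var}_t(x)\le S_t&&\forall t\in[T-1]\\&x\in\{0,1\}^{n\times T}.\end{aligned}\tag{TW}$$

Theorem 3.14 of [4] is the case $L=K$. The open case is $L=0$, which we denote by $\mathrm{TW}_{\le}$. For $w\in\mathbb N_0\cup\{\infty\}$ and $S\ge1$, let $\mathrm{TW}(w,S)$ be the restriction to

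$$K^{(t)}=K,\qquad L^{(t)}=\max\{0,K-w\},\qquad S_t=S\qquad\text{for all }t,$$

where the number $K$ belongs to the input.

In a feasible solution, the difference $|x^{(t+1)}|-|x^{(t)}|$ lies in

$$J_t:=\{\delta\in\mathbb Z:\ L^{(t+1)}-K^{(t)}\le\delta\le K^{(t+1)}-L^{(t)},\ |\delta|\le S_t\}.$$

We call transition $t$ *critical* if $J_t$ contains two different integers with the parity of $S_t$. If $L=K$, no transition is critical. Our results are as follows.

- Problem TW is polynomially solvable if no transition is critical. For any feasible instance, we can efficiently reach at most the optimal cost if one extra change is allowed at each critical transition (Theorem 2.3).
- Problem $\mathrm{TW}(w,S)$ is polynomially solvable if $w=0$, or if $w=1$ and $S$ is even. It is strongly NP-hard otherwise (Theorem 2.4). The case $w=\infty$ answers the question of [4].
- Problem $\mathrm{TW}_\le$, stated as the maximization of $-c^\top x$, has a deterministic PTAS for arbitrary costs and stage-dependent bounds. It has no fully polynomial scheme (FPTAS) unless $\mathrm P=\mathrm{NP}$ (Theorem 3.7).

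## 2 Multi-Stage Selection with two-sided selection bounds

### 2.1 Tractable cases

We first bound activations and deactivations separately. For $u,d\in\mathbb N_0^{T-1}$, let

$$P(u,d):=\{x\in[0,1]^{n\times T}:\ L^{(t)}\le|x^{(t)}|\le K^{(t)},\ U_t(x)\le u_t,\ D_t(x)\le d_t\ \text{ for all }t\}.$$

**Lemma 2.1.** *The polytope $P(u,d)$ is integral. If it is nonempty, a cheapest binary point in it can be found by one minimum-cost flow computation.*

*Proof.* Take nodes $h_0,\dots,h_T$ and, for $t\in[T-1]$, nodes $\alpha_t,\beta_t,v_1^{(t)},\dots,v_n^{(t)}$. Put $v_i^{(0)}:=h_0$ and $v_i^{(T)}:=h_T$. Introduce the following arcs:

- $(v_i^{(t-1)},v_i^{(t)})$ with capacity one and cost $c_i^{(t)}$, for $i\in[n]$ and $t\in[T]$;
- $(h_t,h_{t-1})$ with lower bound $L^{(t)}$ and capacity $K^{(t)}$, for $t\in[T]$;
- $(h_t,\alpha_t)$ with capacity $u_t$ and $(\beta_t,h_t)$ with capacity $d_t$, for $t\in[T-1]$;
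- $(\alpha_t,v_i^{(t)})$ and $(v_i^{(t)},\beta_t)$ with capacity one, for $i\in[n]$ and $t\in[T-1]$.

Unspecified costs and lower bounds are zero. Given a circulation, let $x_i^{(t)}$ be its value on $(v_i^{(t-1)},v_i^{(t)})$. The cut between the nodes with time index below $t$ and the other nodes shows that $(h_t,h_{t-1})$ carries $|x^{(t)}|$. By conservation at the nodes $v_i^{(t)}$, the arc $(h_t,\alpha_t)$ carries at least $U_t(x)$, and $(\beta_t,h_t)$ carries at least $D_t(x)$. Hence $x\in P(u,d)$.

Conversely, let $x\in P(u,d)$. Send $(x_i^{(t+1)}-x_i^{(t)})^+$ along $h_t,\alpha_t,v_i^{(t)}$, send $(x_i^{(t)}-x_i^{(t+1)})^+$ along $v_i^{(t)},\beta_t,h_t$, and send $|x^{(t)}|$ along $(h_t,h_{t-1})$. This extends $x$ to a circulation. Thus $P(u,d)$ is a coordinate projection of a circulation polytope with integer bounds. □

It remains to divide $S_t$ between activations and deactivations. At a non-critical transition, one division works for all solutions.

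**Lemma 2.2.** *If transition $t$ is not critical and $J_t\neq\emptyset$, one can efficiently compute $u_t,d_t\in\mathbb N_0$ with $u_t+d_t=S_t$ such that every feasible solution $x$ of TW satisfies $U_t(x)\le u_t$ and $D_t(x)\le d_t$.*

*Proof.* The set $J_t$ consists of consecutive integers. If it has an element with the parity of $S_t$, let $\delta^*$ be this unique element. Otherwise $J_t=\{\delta\}$ with $|\delta|<S_t$, and we put $\delta^*:=\delta+1$. In both cases, $\delta^*$ has the parity of $S_t$, satisfies $|\delta^*|\le S_t$, and differs by at most one from every element of $J_t$.

Set $u_t:=(S_t+\delta^*)/2$ and $d_t:=(S_t-\delta^*)/2$. A feasible $x$ has $U_t(x)+D_t(x)\le S_t$ and $U_t(x)-D_t(x)\in J_t$. Adding and subtracting gives $2U_t(x)\le2u_t+1$ and $2D_t(x)\le2d_t+1$. The claim follows by integrality. □

**Theorem 2.3.** *There is a polynomial-time algorithm that either correctly reports an instance of TW to be infeasible, or returns $x\in\{0,1\}^{n\times T}$ such that*

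1. *$L^{(t)}\le|x^{(t)}|\le K^{(t)}$ at all stages,*
2. *$\mathrm{Var}_t(x)\le S_t$ at non-critical transitions and $\mathrm{Var}_t(x)\le S_t+1$ at critical ones,*
3. *no feasible solution is cheaper than $x$.*

*In particular, instances without critical transitions can be solved exactly in polynomial time.*

*Proof.* If some $J_t$ is empty, the instance is infeasible. Otherwise, relax TW to $x\in[0,1]^{n\times T}$ and add the inequalities of Lemma 2.2 for all non-critical transitions. With auxiliary variables for the positive parts, this is a linear program of polynomial size. If it is infeasible, so is TW.

Otherwise, let $z$ be an optimal solution. For each critical transition, put $u_t:=\lceil U_t(z)\rceil$ and $d_t:=\lceil D_t(z)\rceil$, so that $u_t+d_t\le S_t+1$. Then $z\in P(u,d)$, and Lemma 2.1 yields a binary $x\in P(u,d)$ with $c^\top x\le c^\top z$. □

### 2.2 Hard cases

For stage-independent bounds, Theorem 2.3 already covers all tractable pairs $(w,S)$, unless $\mathrm P=\mathrm{NP}$.

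**Theorem 2.4.** *Fix $S\ge1$ and $w\in\mathbb N_0\cup\{\infty\}$. If $w=0$, or if $w=1$ and $S$ is even, then $\mathrm{TW}(w,S)$ can be solved in polynomial time. Otherwise, it is strongly NP-hard.*

*Proof.* Since $J_t\subseteq[-w,w]$, no transition is critical in the first two cases, and Theorem 2.3 applies. In the remaining cases, $w\ge1$ if $S$ is odd and $w\ge2$ if $S$ is even. We reduce from 3-SAT. Consider a formula with $q$ clauses of three literals each, and number its $N:=3q$ literal occurrences.

Let $r:=3$ for odd $S$ and $r:=2$ for even $S$. Put $T:=rN+1$ and $K:=N+\lfloor S/2\rfloor$. Occurrence $o\in[N]$ owns the *block* of transitions $t_o,\dots,t_o+r-1$, where $t_o:=r(o-1)+1$. The stages $1,r+1,\dots,rN+1$ that delimit the blocks are called *anchors*. For a truth value $b\in\{0,1\}$ of the variable of $o$, define

$$\tau(o,b):=\begin{cases}t_o&\text{if }b\text{ makes the literal true},\\t_o+1&\text{otherwise.}\end{cases}$$

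We introduce $n:=2N+S-1$ switches. Their prescribed values and permitted changes will be enforced by the objective.

- There are $S-1$ *dummy switches*. Of these, $\lfloor S/2\rfloor$ are prescribed to be on exactly at the odd stages, and the others exactly at the even stages.
- A variable with occurrences $o_1,\dots,o_s$ has $s$ *variable switches*, prescribed to be on at stage $1$ and off at stage $T$. The $j$th is permitted to change at $\tau(o_j,1)$ and at $\tau(o_{j+1},0)$, with indices modulo $s$.
- Each clause has three *clause switches*, prescribed to be off at stage $1$ and on at stage $T$. One of them, the *witness*, is permitted to change at $t_o+1$ for the three occurrences $o$ of the clause. The other two are permitted to change anywhere.

Call a feasible solution *regular* if it takes all prescribed values and has $|x^{(t)}|=K$ at every anchor.

In a regular solution, the dummies make $S-1$ changes at every transition, so at most one other switch changes there. At every anchor, exactly $\lfloor S/2\rfloor$ dummies are on, and hence exactly $N$ other switches. The non-dummy switches therefore make equally many activations and deactivations within each block. As $r\le3$, they make at most one of each. On the other hand, the variable switches need $N$ deactivations and the clause switches need $N$ activations. We obtain:

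> $(\ast)$ In a regular solution, every non-dummy switch changes exactly once. Each block contains exactly one change of a variable switch and one change of a clause switch, at different transitions.

We claim that the formula is satisfiable if and only if some regular solution changes its non-dummy switches only where permitted.

Suppose that such a solution exists, and consider a variable. If its $j$th switch changes at $\tau(o_{j+1},0)$, then by $(\ast)$ the next one cannot change at $\tau(o_{j+1},1)$, so it changes at $\tau(o_{j+2},0)$. Going around the cycle, we see that all switches of the variable use the same truth value $b$. Assign this value to the variable. In the block of each of its occurrences $o$, a variable switch then changes at $\tau(o,b)$. The witness of a clause changes at $t_o+1$ for some occurrence $o$ of that clause. By $(\ast)$, the variable switch in this block changes at $t_o$, so the literal is true.

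Conversely, take a satisfying assignment. Deactivate the $j$th switch of a variable at $\tau(o_j,1)$ if the variable is true, and at $\tau(o_{j+1},0)$ otherwise. Distribute the three switches of each clause over its three blocks, giving the witness to a true literal. In the block of a true literal, the deactivation is at $t_o$, and we activate the clause switch at $t_o+1$. In the block of a false literal, the deactivation is at $t_o+1$, and we activate the clause switch at $t_o+2$ for odd $S$ and at $t_o$ for even $S$. Set the dummies as prescribed.

Every transition now has at most $S$ changes, and $K$ switches are on at every anchor. For odd $S$, all cardinalities lie in $\{K-1,K\}$. For even $S$, the cardinality between two anchors is $N\pm1+S/2-1\in\{K-2,K\}$. The solution is thus regular, which proves the claim.

It remains to define the objective. Let $\Phi(x)$ be the number of violated prescribed values plus the sum of $K-|x^{(t)}|$ over all anchors. This is an affine function of the binary vector $x$. On feasible solutions, it is a nonnegative integer that vanishes exactly on the regular ones. Let

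$$\Psi(x):=\sum_{i\text{ non-dummy}}\ \sum_{t\text{ not permitted for }i}\sigma_i\big(x_i^{(t+1)}-x_i^{(t)}\big),$$

where $\sigma_i=-1$ for variable switches and $\sigma_i=1$ for clause switches. We always have $|\Psi(x)|<nT$. For regular $x$, property $(\ast)$ shows that $\Psi(x)$ counts the changes that are not permitted. Hence some feasible solution has $nT\,\Phi(x)+\Psi(x)\le0$ if and only if the formula is satisfiable. Up to an additive constant, this objective is linear with integer coefficients of magnitude $O(nT)$. □

In particular, the extra change in Theorem 2.3 cannot be avoided unless $\mathrm P=\mathrm{NP}$. Table 1 shows the classification.

| | $w=0$ | $w=1$ | $2\le w\le\infty$ |
|---|---|---|---|
| $S$ odd | polynomial [4] | strongly NP-hard | strongly NP-hard |
| $S\ge2$ even | polynomial [4] | polynomial | strongly NP-hard |

Table 1: Complexity of $\mathrm{TW}(w,S)$ according to Theorem 2.4.

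## 3 Multi-Stage Selection with upper selection bounds

We now approximate $\mathrm{TW}_\le$. Put $p:=-c$, and let $\mathrm{OPT}$ be the maximum profit $p^\top x$ of a feasible solution. Since the zero vector is feasible, $\mathrm{OPT}\ge0$.

A pair $(i,t)$ is called a *cell*, and sets of cells are identified with their incidence vectors. An *interval* is a set $\{i\}\times\{a,\dots,b\}$. It has a *left end* at transition $a-1$ if $a>1$, and a *right end* at transition $b$ if $b<T$. A binary vector is *admissible* if it satisfies all variation bounds, regardless of the selection bounds.

Fix an integer $k\ge1$, to be chosen later. Stage $t$ is *small* if $K^{(t)}<k$, and *large* otherwise.

**Definition 3.1.** *An $m$-family is a list of admissible vectors $A_1,\dots,A_m$ such that*

*(a) $\sum_j|A_j^{(t)}|\le mK^{(t)}$ at every stage $t$, and*

*(b) $A_1\cup\dots\cup A_m$ has at most $K^{(t)}$ cells at every small stage $t$.*

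*Its value is $\frac1m\sum_jp^\top A_j$.*

A $1$-family is a feasible solution. We will construct a large family of value almost $\mathrm{OPT}$ and then halve its size repeatedly.

### 3.1 Fractional solutions

The first lemma will bound our rounding losses. Its proof uses the familiar random argument for maximum directed cuts.

**Lemma 3.2.** *If $z\in[0,1]^{n\times T}$ satisfies $|z^{(t)}|\le K^{(t)}$ and $\mathrm{Var}_t(z)\le S_t$ for all $t$, then $p^\top z\le4\,\mathrm{OPT}$.*

*Proof.* For $\theta\in(0,1]$, split the set of cells with $z_i^{(t)}\ge\theta$ into maximal intervals. Let $y_I$ be the measure of the set of $\theta$ for which the interval $I$ occurs. Then $z=\sum_Iy_II$, and the intervals with an end at transition $t$ have total weight $\mathrm{Var}_t(z)$.

Label each transition "up" or "down" by an independent fair coin. Keep an interval if its profit is positive, its left end (if any) is labeled "up", and its right end (if any) is labeled "down". Let $z'$ be the sum of $y_II$ over the kept intervals. Each interval of positive profit is kept with probability at least $1/4$, so some labeling gives $p^\top z'\ge p^\top z/4$.

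We have $0\le z'\le z$ and $z'\in P(u,d)$, where $(u_t,d_t)=(S_t,0)$ for "up" and $(u_t,d_t)=(0,S_t)$ for "down". All binary points of this polytope are feasible, so Lemma 2.1 gives $p^\top z'\le\mathrm{OPT}$. □

For the initial family, we need two classical results.

- An integer program with lower and upper bounds on its rows and variables is polynomially solvable if its matrix is integer and the absolute values in each column sum to at most two. This is due to Edmonds and Johnson [7]; see also [13, Chapter 36].
- Suppose that linear optimization over a $0/1$-polytope in $\mathbb R^d$ takes polynomial time. Then so does optimization over its intersection with explicitly given rational inequalities. Moreover, each of its rational points can be written in polynomial time as a convex combination of at most $d+1$ vertices [8, Theorems 6.4.9 and 6.5.11].

**Lemma 3.3.** *For any $N\ge1$, an $N$-family of value at least $(1-n(nT+1)/N)\,\mathrm{OPT}$ can be computed in time $(n+1)^{2k}$ times a polynomial in $N$ and the input size.*

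*Proof.* The admissible vectors are the $x$-parts of the binary solutions of

$$x_i^{(t+1)}-x_i^{(t)}-u_i^{(t)}+d_i^{(t)}=0,\qquad\sum_i\big(u_i^{(t)}+d_i^{(t)}\big)\le S_t.$$

Every variable occurs in at most two rows, with coefficients $\pm1$. Both results above therefore apply, even if some entries of $x$ are fixed.

A *fixing* assigns to every small stage $t$ a binary vector with at most $K^{(t)}$ ones. Consider the convex hull of the admissible vectors that agree with a given fixing. The *value* of the fixing is the maximum of $p^\top z$ over all $z$ in this hull with $|z^{(t)}|\le K^{(t)}$ for all $t$, or $-\infty$ if no such $z$ exists. The best fixing has value at least $\mathrm{OPT}$.

The small stages cut the time horizon into possibly empty stretches of large stages. Once a fixing is given, no constraint connects different stretches, so the hull is a Cartesian product. The value of a fixing is thus a sum of efficiently computable terms, each depending on at most two successive small stages. Each small stage has at most $(n+1)^k$ possible vectors, so dynamic programming finds a best fixing within the stated time.

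Write a maximizer for this fixing as $z=\sum_j\lambda_jA_j$, using at most $nT+1$ admissible vectors that agree with the fixing and have $\lambda_j>0$. Take $\lfloor N\lambda_j\rfloor$ copies of each $A_j$, and add zero vectors to reach length $N$. This is an $N$-family.

Each $A_j$ vanishes at all stages with $K^{(t)}=0$, so its restriction to any single switch is feasible. Hence $p^\top A_j\le n\,\mathrm{OPT}$, and rounding down loses at most $(nT+1)\,n\,\mathrm{OPT}/N$. □

### 3.2 Merging pairs of solutions

Let a $2m$-family be given, arranged in pairs $(A_j,B_j)$ for $j\in[m]$. Let $\ell\ge1$ be the largest power of two with $\ell^7\le mk$. We first describe the structure of a single pair $(A,B)$.

A cell is *full* if it lies in $A\cap B$. A *segment* is a maximal interval of $A\setminus B$ or of $B\setminus A$. Two consecutive cells of a switch are *linked* if both lie in $A$ or both lie in $B$. A *cluster* is a maximal interval of $A\cup B$ in which all consecutive cells are linked. Within a cluster, segments alternate with intervals of full cells. A segment is *outer* if it contains the first or last cell of its cluster, and *inner* otherwise. Thus a cluster has at most two outer segments, and an inner segment has full cells on both sides.

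Let $C$ consist of all full cells and some *chosen* segments. The *runs* of $C$ are the maximal intervals of the sets $C\cap\Gamma$, where $\Gamma$ ranges over the clusters. Call an end of a segment *active* if

- the cell beyond this end is full and the segment is not chosen, or
- the cell beyond this end is not full and the segment is chosen.

Within each cluster, the ends of the runs correspond exactly to the active segment ends and to the places where a full cell is next to a cell outside $A\cup B$. Let $f_t$ be the total number of places of the latter kind at transition $t$.

Each segment end is active for exactly one of the choices $C=A$ and $C=B$. We call it an *$A$-end* or a *$B$-end* accordingly. Let $a_t$ and $b_t$ be the numbers of these ends at transition $t$. The runs of $A$ are its maximal intervals, and likewise for $B$. Therefore

$$f_t+\max\{a_t,b_t\}\le S_t.\tag{1}$$

At each transition $t$, form $\min\{a_t,b_t\}$ disjoint *couples*, each consisting of an $A$-end and a $B$-end. Regard each couple as an edge between the two segments concerned. The resulting multigraph has maximum degree two, so its components are paths and cycles.

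We do this for all $m$ pairs, treating objects from different pairs as distinct, and then perform the following random experiment.

1. List all segments component by component, in their order along each path or cycle. Divide the list into groups of $\ell$ consecutive positions, padding the last group with empty positions. *Mark* one uniformly random position in each group. These choices are pairwise independent.
2. Delete the marked segments from the multigraph, and call the remaining components *pieces*. Toss a fair coin for each piece, with the coins pairwise independent given the marks. For a piece of the pair $(A_j,B_j)$, the coin decides whether we choose its segments contained in $A_j$ or those contained in $B_j$.
3. Choose all marked segments as well. Let $C_j$ consist of the full cells and chosen segments of the $j$th pair.

Call a cluster *spoiled* if one of its outer segments is marked. This has probability at most $2/\ell$. Let $\mathcal R_j$ be the set of runs of $C_j$ in unspoiled clusters.

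**Lemma 3.4.** *The union of any subset of $\mathcal R_j$ is admissible. Moreover, for every fixed set $F$ of segments, the number $Z_F$ of chosen segments in $F$ has mean $(1+1/\ell)|F|/2$ and variance at most $2\ell|F|$.*

*Proof.* A marked segment in an unspoiled cluster is inner and chosen, so it has no active end. Hence the number of ends of runs in $\mathcal R_j$ at transition $t$ is at most $f_t$ plus the number of active ends of unmarked segments there. If both segments of a couple are unmarked, they lie in the same piece, and exactly one of the two ends is active. Every couple thus contributes at most one, as does every uncoupled end. By (1), the total is at most $S_t$. This proves the first statement.

Any $2\ell-1$ consecutive positions contain a whole group and hence a mark. A piece occupies at most two unmarked stretches of the list, so it has at most $4\ell$ segments.

Let $M$ count the marked segments in $F$. It is a sum of pairwise independent indicators, one per group. Its mean is $|F|/\ell$, and its variance is at most $|F|/\ell$. Given the marks, $Z_F$ has mean $(|F|+M)/2$. A piece containing $s$ segments of $F$ contributes at most $s^2/4\le\ell s$ to the conditional variance. The variance of $Z_F$ is therefore at most $\ell|F|+|F|/(4\ell)\le2\ell|F|$. □

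The vectors $C_j$ may violate condition (a), and a union bound over all stages would depend on $T$. We avoid it by testing each run only at a sparse set of stages.

A large stage $t$ has *class* $h\in\mathbb N_0$ if $k(1+1/\ell)^h\le K^{(t)}<k(1+1/\ell)^{h+1}$. It is *overloaded* if

$$\Lambda_t:=\sum_j|C_j^{(t)}|>(1+2/\ell)\,mK^{(t)}.$$

The *checkpoints* of a stage $a$ are the first stages $t\ge a$ of each class, where these exist. Stage $a$ is *bad* if one of its checkpoints is overloaded. A run in $\mathcal R_j$ is *good* if its first stage is not bad. Let $G_j$ be the union of the good runs in $\mathcal R_j$.

**Lemma 3.5.** *For every outcome and every stage $t$, we have $\sum_j|G_j^{(t)}|\le(1+5/\ell)\,mK^{(t)}$. For every $j$, each cell belongs to $C_j\setminus G_j$ with probability at most $50/\ell$.*

*Proof.* At small stages, the first statement follows from (b) and $G_j\subseteq A_j\cup B_j$. Let $t$ be a large stage met by some good run, and let $a$ be the latest first stage of such a run. The checkpoint $t'$ of $a$ in the class of $t$ satisfies $a\le t'\le t$ and is not overloaded. Every good run that meets $t$ also meets $t'$. Thus

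$$\sum_j|G_j^{(t)}|\le\Lambda_{t'}\le(1+2/\ell)(1+1/\ell)\,mK^{(t)}\le(1+5/\ell)\,mK^{(t)}.$$

For the second statement, consider a large stage $t$. Let $g$ be the number of full cells at $t$ and $F$ the set of segments meeting $t$, both taken over all pairs. Then $\Lambda_t=g+Z_F$, and $2g+|F|\le2mK^{(t)}$ by (a). By Lemma 3.4, $\Lambda_t$ has mean at most $(1+1/\ell)mK^{(t)}$ and variance at most $4\ell mK^{(t)}$. By Chebyshev's inequality, $t$ is overloaded with probability at most $4\ell^3/(mK^{(t)})$. Every fixed stage is therefore bad with probability at most

$$\frac{4\ell^3}{mk}\sum_{h\ge0}(1+1/\ell)^{-h}=\frac{4\ell^3(\ell+1)}{mk}\le\frac8{\ell^3}.\tag{2}$$

Now fix a cell of $A_j\cup B_j$, and let $\Gamma$ be its cluster. Let $F'$ consist of the last $\ell^2$ segments of $\Gamma$ that lie entirely before this cell, or of all such segments if there are fewer. A run in $\Gamma$ starts at the first cell of $\Gamma$ or directly after an unchosen segment. If our cell lies in $C_j$, its run therefore starts at one of at most $\ell^2+1$ fixed stages, unless $Z_{F'}=|F'|=\ell^2$.

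For $\ell\ge2$, the latter event requires $Z_{F'}$ to exceed its mean by at least $\ell^2/4$. By Lemma 3.4 and Chebyshev's inequality, it has probability at most $32/\ell$. This bound is trivial for $\ell=1$. Adding the probability that $\Gamma$ is spoiled and applying (2) to the possible first stages, we obtain the bound

$$\frac{32}\ell+\frac2\ell+\frac{8(\ell^2+1)}{\ell^3}\le\frac{50}\ell.\qquad\square$$

### 3.3 The approximation scheme

Since profits have arbitrary signs, a small probability of losing each cell does not by itself imply a small loss of profit. We show that the expected loss also has small variation, so that Lemma 3.2 applies to it.

**Lemma 3.6.** *Given a $2m$-family of value $v$, an $m$-family of value at least $v-856\,(mk)^{-1/7}\,\mathrm{OPT}$ can be computed deterministically in time polynomial in $m$, $k$, and the input size.*

*Proof.* If $v<0$, return zero vectors. Otherwise, Lemma 3.2 applied to the average of the family gives $0\le v\le4\,\mathrm{OPT}$. Define

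$$e_j:=\Big(1+\frac1\ell\Big)\frac{A_j+B_j}2-\mathbb E[G_j].$$

The vector $\mathbb E[C_j]$ equals $(1+1/\ell)/2$ on segments and $1$ on full cells. By Lemma 3.5, the entries of $e_j$ therefore lie in $[0,51/\ell]$. They vanish outside $A_j\cup B_j$.

Suppose that neither $A_j$ nor $B_j$ changes switch $i$ at transition $t$. Then the cells $(i,t)$ and $(i,t+1)$ are both outside $A_j\cup B_j$, both full, or in the same segment. In every outcome, they lie in the same run or are both outside $C_j$. Hence $e_j$ agrees on them. This leaves at most $2S_t$ switches on which $e_j$ can change at transition $t$, so $\mathrm{Var}_t(e_j)\le102\,S_t/\ell$.

Let $e:=\frac1m\sum_je_j$. Condition (a) gives $|e^{(t)}|\le102\,K^{(t)}/\ell$. Thus Lemma 3.2 applies to $\ell e/102$, and

$$\mathbb E\Big[\frac1m\sum_jp^\top G_j\Big]=\Big(1+\frac1\ell\Big)v-p^\top e\ge v-\frac{408}\ell\,\mathrm{OPT}.\tag{3}$$

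For a given outcome, select a most profitable collection of runs from $\mathcal R_1,\dots,\mathcal R_m$ such that each stage $t$ is met by at most $mK^{(t)}$ of them. The matrix of this problem has consecutive ones in each column and is hence totally unimodular, so its linear relaxation solves it. For each $j$, take the union of the runs selected from $\mathcal R_j$. These unions are admissible by Lemma 3.4, satisfy (a) by construction, and inherit (b). They form an $m$-family.

By Lemma 3.5, giving weight $1/(1+5/\ell)$ to every good run is feasible for the linear relaxation. By (3), some outcome therefore yields an $m$-family of value at least

$$\frac{v-408\,\mathrm{OPT}/\ell}{1+5/\ell}\ \ge\ v-\frac{5v+408\,\mathrm{OPT}}\ell\ \ge\ v-\frac{428}\ell\,\mathrm{OPT}.$$

Since $\ell>(mk)^{1/7}/2$, this is the asserted value.

It remains to find such an outcome. There are at most $mnT$ groups and at most $mnT$ pieces. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{\ell,mnT\}$ elements. For independent uniform $\alpha,\beta\in\mathbb F$, the values $\alpha s+\beta$ with $s\in\mathbb F$ are uniform and pairwise independent; see, e.g., [12]. Use $\log_2\ell$ bits of these values for the marks, and one bit of each value in a second, independent family for the coins. We enumerate all $|\mathbb F|^4$ outcomes and return the best result. □

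The losses decrease geometrically as the family size doubles, so their sum is bounded independently of the size of the initial family.

**Theorem 3.7.** *For every $\varepsilon\in(0,1)$, a feasible solution of $\mathrm{TW}_\le$ with profit at least $(1-\varepsilon)\,\mathrm{OPT}$ can be computed deterministically in time $(n+1)^{O(\varepsilon^{-7})}$ times a polynomial in the input size. Unless $\mathrm P=\mathrm{NP}$, there is no FPTAS, even for a stage-independent selection bound and any fixed common variation bound $S\ge1$.*

*Proof.* Put $k:=\lceil(2\cdot10^4/\varepsilon)^7\rceil$, and let $N$ be the smallest power of two with $N\ge2n(nT+1)/\varepsilon$. Lemma 3.3 gives an $N$-family of value at least $(1-\varepsilon/2)\,\mathrm{OPT}$. Apply Lemma 3.6 for $m=N/2,N/4,\dots,1$. The total loss is at most

$$856\,k^{-1/7}\sum_{h\ge0}2^{-h/7}\,\mathrm{OPT}\ \le\ 10^4\,k^{-1/7}\,\mathrm{OPT}\ \le\ \frac\varepsilon2\,\mathrm{OPT}.$$

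The resulting $1$-family is the required solution, and the running time follows from the two lemmas.

The hard instances of $\mathrm{TW}(\infty,S)$ in Theorem 2.4 have polynomially bounded integer profits. An FPTAS with $\varepsilon=1/(1+\|p\|_1)$ would solve them exactly in polynomial time. □

## 4 Conclusion and future research

The tractability of time-wise variation extends from prescribed cardinalities to all instances without critical transitions. For stage-independent bounds, every pair $(w,S)$ not covered by this condition is strongly NP-hard. Two relaxations overcome the hardness: one extra change per critical transition suffices to reach the optimal cost, and with upper selection bounds only, an arbitrarily small relative loss of profit suffices to satisfy all constraints.

We have not optimized the constants in the approximation scheme, which is of theoretical interest only. It remains open whether a running time of $f(\varepsilon)$ times a fixed polynomial is possible. Our results also leave open the question of [4] on a single bound for the total variation over all stages.

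## References

[1] Sanjeev Arora, Alan Frieze, and Haim Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 92:1–36, 2002.

[2] Evripidis Bampis, Bruno Escoffier, and Alexandre Teiller. Multistage knapsack. *Journal of Computer and System Sciences*, 126:106–118, 2022.

[3] Robert Bredereck, Till Fluschnik, and Andrzej Kaczmarczyk. When votes change and committees should (not). In *IJCAI 2022*, pages 144–150, 2022. See also arXiv:2005.02300.

[4] Christoph Buchheim and Maja Hügging. Multi-stage selection under bounded variation. Preprint, Optimization Online, version of January 16, 2026.

[5] Gruia Calinescu, Amit Chakrabarti, Howard Karloff, and Yuval Rabani. An improved approximation algorithm for resource allocation. *ACM Transactions on Algorithms*, 7(4), Article 48, 2011.

[6] Chandra Chekuri, Jan Vondrák, and Rico Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA 2011*, pages 1080–1097, 2011.

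[7] Jack Edmonds and Ellis L. Johnson. Matching: A well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, pages 89–92. Gordon and Breach, 1970.

[8] Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] Anupam Gupta, Kunal Talwar, and Udi Wieder. Changing bases: Multistage optimization for matroids and matchings. In *ICALP 2014*, pages 563–575, 2014.

[10] Michael R. Garey and David S. Johnson. *Computers and Intractability*. Freeman, 1979. (Source for 3-SAT and for the cyclic truth-setting construction adapted in Theorem 2.4.)

[11] Stefan Lendl, Britta Peis, and Veerle Timmermans. Matroid bases with cardinality constraints on the intersection. *Mathematical Programming*, 194:661–684, 2022.

[12] Michael Luby and Avi Wigderson. Pairwise independence and derandomization. *Foundations and Trends in Theoretical Computer Science*, 1(4):237–301, 2006.

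[13] Alexander Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
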